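\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Do Primal Normal Matrices Stabilize?\\ A Short Proof from the Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Liu, Ye and Udell proved that, on a non-degenerate linear program, a single factorization eventually preconditions every normal equation of the primal interior point method (IPM). From that point on, an $\varepsilon$-optimal solution costs $\Oc(n^{2.5}\log^2(1/\varepsilon))$ operations. We give a short proof that makes no use of the central path. Stability follows from the duality gap and the triangle inequality, and one algebraic identity controls the inexact Newton step. The proof needs weaker hypotheses and shows that stability begins earlier. With a suitable feasibility correction, it also removes one logarithm from the complexity.
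\end{abstract}

\section{Introduction}

Let $A\in\mathbb{R}^{m\times n}$ with $m<n$. This paper concerns the pair of linear programs (LP)
\[
\text{(P)}\quad \min_x\{\ip{c}{x}: Ax=b,\ x\ge0\},
\qquad
\text{(D)}\quad \max_{y,s}\{\ip{b}{y}: A^\top y+s=c,\ s\ge0\}.
\]
The feasible region of (P) is $\Fc_p$, and $\Fc_p^0$ is its subset of positive vectors.

An iteration of the primal IPM solves a linear system in the normal matrix $M_X=AX^2A^\top$, where $X=\operatorname{diag}(x)$. The main theorem of Gao, Liu, Ye and Udell \cite{glyu} makes two claims about non-degenerate LPs. First, from an explicit iteration $k^\star$ on, each normal matrix preconditions all later ones to condition number at most $9$ \cite[Theorem 3.2]{glyu}. Second, an IPM that reuses its factorization needs $\Oc(n^3k^\star+n^{2.5}\log^2(1/\varepsilon))$ operations \cite[Theorems 3.3 and C.1]{glyu}.

Their proof works along the central path. It quotes a bound on the distance from an iterate to the exact central point, estimates the diameter of each neighborhood of the path, shows that consecutive neighborhoods overlap, and sums the diameters. A second chain of lemmas treats the inexact Newton step as a perturbation of the exact one. The algorithm never computes a central point, which suggests the question:

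\begin{center}
\textit{Is the central path needed to explain why the normal matrices stabilize?}
\end{center}

It is not. Stability holds on a whole sublevel set of the objective, and centrality serves only to certify that an iterate lies in this set.

\paragraph{Contributions.}
\begin{itemize}
\item We derive stability from two lemmas, each with a two-line proof (\textbf{Theorem \ref{thm:stable}}). The quoted distance bound, the neighborhood diameters, the overlap argument and the summation all disappear. The threshold on the barrier parameter improves by a factor of at least $2\sqrt{2n}$.
\item We derive the complexity bound (\textbf{Theorem \ref{thm:cost}}) with one more lemma. It replaces the separate results on the exact step, the barrier update, the perturbed step and the propagation of errors \cite[Lemmas C.1--C.4]{glyu}, and it drops the assumption $n>100$. The only results we quote are basic LP theory and the textbook bound for conjugate gradients.
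\item We record two consequences that the main proof does not need. A basis correction replaces $\log^2(1/\varepsilon)$ by $\log(1/\varepsilon)$, and the delayed scaling theorem of \cite{glyu} has a short self-contained proof.
\end{itemize}

\subsection{Related Work}

\paragraph{Stability of the normal matrix.}
The results reproved here and the algorithms are due to \cite{glyu}, and we know of no other proof of them. The effect of non-degeneracy on the limiting normal matrix is surveyed in \cite{survey}. Bounding non-basic variables by the duality gap is a standard device in work on limit points and finite termination \cite{gulerye,ye}. It is applied to exact central points in \cite{glyu}; we apply it to the iterates themselves. \textbf{Lemma \ref{lem:tri}} restates \cite[Lemma 3.2]{glyu} and has a shorter proof. The estimate \eqref{eq:ratio} is the usual orthogonality argument for comparing centered points \cite{vy}, a version of which is \cite[Lemma B.3]{glyu}.

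\paragraph{Inexact IPM.}
The proximity measure, and the identity behind \textbf{Lemma \ref{lem:step}} in the case of exact solves, come from Roos and Vial \cite{rv}. Monteiro and O'Neal \cite{mo} absorb the residual of an iterative solver in a correction vector supported on a basis of large weight; see also \cite{mot}. Our \textbf{Theorem \ref{thm:log}} borrows this idea. Primal-dual analyses that test the size of a correction vector or of a scaled residual appear in \cite{dexter,sg}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $e$ for the vector of ones, and $u\circ v$ for the entrywise product. The matrices $X,Z,U,W$ are diagonal with diagonals $x,z,u,w$, and $\|v\|_x:=\|X^{-1}v\|$. The orthogonal projection onto $\ker(AX)$ is $P_{AX}$. We let $\kappa(x,z)$ be the condition number of $M_Z^{-1/2}M_XM_Z^{-1/2}$. It equals the largest value of $\|XA^\top v\|^2/\|ZA^\top v\|^2$ over $v\ne0$ divided by the smallest. Costs count exact arithmetic operations.

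\section{Primal Interior Point Method and Normal Matrix}

\subsection{Assumptions and Constants}

We keep the assumptions of \cite{glyu} throughout. Under the first, there is an optimal solution $(x^\star,y^\star,s^\star)$ with $x^\star+s^\star>0$ (the Goldman--Tucker theorem; see \cite{wright}). Fix one. The supports $\Bc$ of $x^\star$ and $\Nc$ of $s^\star$ partition $\{1,\dots,n\}$.
\begin{itemize}
\item[\textbf{A1:}] Both (P) and (D) are strictly feasible, and $\operatorname{rank}A=m$.
\item[\textbf{A2:}] Every vertex of $\Fc_p$ has $m$ positive coordinates, and $|\Bc|=m$.
\end{itemize}
An optimal vertex vanishes on $\Nc$, so by \textbf{A2} its support is $\Bc$. Hence $A_\Bc$ is invertible and $\lambda^\star:=\lambda_{\min}(M_{X^\star})>0$. Put
\[
\gamma:=\frac{n}{\min_{j\in\Nc}s_j^\star},\qquad
\chi:=1+\|A_\Bc^{-1}\|\,\|A_\Nc\|,\qquad
r:=\frac{\sqrt{\lambda^\star}}{\|A\|}.
\]
For barrier parameters $\mu_{k+1}=(1-\tau)\mu_k$, the index used in \cite{glyu} is
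\[
k^\star:=\min\Big\{k:\mu_k\le\frac{\tau r}{16\gamma\chi}\Big\}.
\]

\subsection{Proximity and the Duality Gap}

For $x\in\Fc_p^0$, $y\in\mathbb{R}^m$ and $\mu>0$, define the residual and the proximity measure
\[
p(x,y,\mu):=\tfrac1\mu X(c-A^\top y)-e,\qquad
\delta(x,\mu):=\min_y\|p(x,y,\mu)\|.
\]
The minimizer $\bar y$ of this least-squares problem solves the normal equation
\begin{equation}\label{eq:normal}
M_X\,y=AX(Xc-\mu e),
\end{equation}
and $p(x,\bar y,\mu)=P_{AX}\,p(x,y,\mu)$ for every $y$. The Newton direction is $\Delta x:=-Xp(x,\bar y,\mu)$. With $\delta=\delta(x,\mu)$, the slack $s=c-A^\top\bar y$ satisfies
\begin{equation}\label{eq:products}
(1-\delta)\mu\le x_js_j\le(1+\delta)\mu\qquad\text{for all }j.
\end{equation}
If $\delta\le1$, then $s\ge0$. In that case it makes no difference to minimize over dual feasible points only, as \cite{glyu} does, and weak duality gives
\begin{equation}\label{eq:gap}
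\gap(x):=\ip{c}{x-x^\star}\le\ip{x}{s}\le2n\mu.
\end{equation}

\subsection{Preconditioned Conjugate Gradient}

Let $x,z>0$, and suppose that a factorization of $M_Z$ is stored. Apply the conjugate gradient method with preconditioner $M_Z$ (PCG) to a system with matrix $M_X$ and solution $\bar y$. The following facts are standard \cite[Chapters 6 and 9]{saad}. A step costs $\Oc(n^2)$ operations. The method reaches $\bar y$ within $m$ steps, and within one step if $z=x$. Its iterates satisfy
\begin{equation}\label{eq:cg}
\|XA^\top(y^{(i)}-\bar y)\|\le 2\exp\big(-i/\sqrt{\kappa(x,z)}\big)\,\|XA^\top(y^{(0)}-\bar y)\|.
\end{equation}

\section{Primal Interior Point Method without the Central Path}\label{sec:main}

\subsection{Stability of the Normal Matrix}\label{sec:stable}

The gap bounds the non-basic coordinates of a feasible point, and those coordinates determine the basic ones.

\begin{lem}[Gap controls distance]\label{lem:gap}
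Every $x\in\Fc_p$ satisfies $\|x-x^\star\|\le\gamma\chi\gap(x)/n$. In particular, $\|x-x^\star\|\le2\gamma\chi\mu$ if $x\in\Fc_p^0$ and $\delta(x,\mu)\le1$.
\end{lem}

Although $M_X$ is quadratic in $x$, its factor $XA^\top$ is linear in $x$. The triangle inequality is therefore enough to compare normal matrices.

\begin{lem}[Distance controls conditioning]\label{lem:tri}
Let $M_U\succeq\lambda I$ with $\lambda>0$, and let $\|x-u\|\le\beta\sqrt\lambda/\|A\|$. Then
\[
(1-\beta)\|UA^\top v\|\le\|XA^\top v\|\le(1+\beta)\|UA^\top v\|\qquad\text{for all }v.
\]
Consequently, for $0\le\beta<1$,
\begin{equation}\label{eq:ball}
\|x-x^\star\|\le\beta r\ \text{ and }\ \|z-x^\star\|\le\beta r
\quad\Longrightarrow\quad
\kappa(x,z)\le\Big(\frac{1+\beta}{1-\beta}\Big)^4.
\end{equation}
\end{lem}

Together, the two lemmas give the first half of the main theorem.

\begin{thm}[Stability]\label{thm:stable}
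Assume \textbf{A1} and \textbf{A2}. Let $\mu_1\ge\mu_2\ge\dots>0$, and let $x_k\in\Fc_p^0$ satisfy $\delta(x_k,\mu_k)\le1$ for all $k$. Then $\|x_i-x_j\|\le4\gamma\chi\mu_k$ whenever $i,j\ge k$. If $\mu_k\le r/(8\gamma\chi)$, then
\[
\kappa\big(M_{X_k}^{-1/2}M_{X_j}M_{X_k}^{-1/2}\big)\le(5/3)^4<9\qquad\text{for all }j\ge k.
\]
When $\mu_{k+1}=(1-\tau)\mu_k$ with $\tau\in(0,1)$, the condition on $\mu_k$ holds for all $k\ge k^\star$, and also for all $k\ge1+\tau^{-1}\log(8\gamma\chi\mu_1/r)$.
\end{thm}

This contains Theorems 3.1 and 3.2 of \cite{glyu}, which require $\delta\le\sqrt2/2$ and a geometric schedule with $\tau\le1/\sqrt{2n}$. Our threshold on $\mu_k$ is $2/\tau$ times the one that defines $k^\star$.

\subsection{Inexact Step and Arithmetic Complexity}\label{sec:cost}

Let $y$ be an approximate solution of \eqref{eq:normal}, with residual $p$. The step $-Xp$ may violate $Ax=b$, so one adds a correction $Xq$ with $AXq=AXp$. The next lemma shows that the size of $q$ is the only thing to check.

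\begin{lem}[One inexact iteration]\label{lem:step}
Let $x\in\Fc_p^0$, $\delta(x,\mu)\le\frac12$ and $0\le\tau\le1/(10\sqrt n)$. Take any $y$, put $p=p(x,y,\mu)$, and suppose that $AXq=AXp$ and $\|q\|\le\frac1{20}$. Then
\[
x^+:=X(e-p+q)\in\Fc_p^0\qquad\text{and}\qquad\|p(x^+,y,(1-\tau)\mu)\|\le\tfrac12.
\]
\end{lem}

Thus the same vector $y$ certifies the proximity of the next iterate and provides a warm start for the next solve.

\textbf{Algorithm \ref{alg}} is Algorithm 2 of \cite{glyu}, with the full steps and the feasibility correction of Appendix C of that paper. We specify how its inner solver starts and stops. The correction uses any matrix $R$ with $AR=I$. This covers both choices in \cite{glyu}, namely $A^\top(AA^\top)^{-1}$ and the inverse of an arbitrary basis padded with zero rows. Preparing $R$ and the first factorization takes $\Oc(n^3)$ operations, once.

\begin{algorithm}[h]
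\DontPrintSemicolon
\textbf{input} $x_1\in\Fc_p^0$ and $\mu_1>0$ with $\delta(x_1,\mu_1)\le\frac12$, a factorization of $M_{X_1}$, the matrix $R$, and $\theta,\varepsilon>0$\;
\textbf{set} $z=x_1$, $y_0=0$ and $\tau=1/(10\sqrt n)$\;
\For{$k=1,2,\dots$}{
\textbf{if} $2n\mu_k\le\varepsilon$ \textbf{then return} $x_k$\;
\textbf{if} $\|x_k-z\|\ge\theta$ \textbf{then} set $z=x_k$ and factorize $M_Z$\;
\textbf{run} PCG on \eqref{eq:normal} at $(x_k,\mu_k)$, starting from $y_{k-1}$, until its iterate $y_k$ gives $\|q_k\|\le\frac1{20}$, where $p_k=p(x_k,y_k,\mu_k)$ and $q_k=X_k^{-1}RAX_kp_k$\;
\textbf{set} $x_{k+1}=X_k(e-p_k+q_k)$ and $\mu_{k+1}=(1-\tau)\mu_k$\;
}
\caption{Primal IPM with a reused factorization \cite{glyu}\label{alg}}
\end{algorithm}

Write $\omega_k:=\|X_k^{-1}RAX_k\|$. This is the norm of a nonzero idempotent matrix, so $\omega_k\ge1$.

\begin{thm}[Complexity]\label{thm:cost}
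Assume \textbf{A1} and \textbf{A2}. Let $0<\varepsilon\le\mu_1$ and $0<\theta\le r/3$, and put
\[
k_\theta:=\min\Big\{k:\mu_k<\frac{\theta}{4\gamma\chi}\Big\},\qquad
L:=\log\frac{2n\omega_1\mu_1}{\varepsilon}.
\]
\textbf{Algorithm \ref{alg}} keeps $x_k\in\Fc_p^0$ and $\delta(x_k,\mu_k)\le\frac12$. It returns a point with gap at most $\varepsilon$ after
\[
\Oc\big(n^3(k_\theta-1)+n^{2.5}L^2\big)
\]
operations, where the implied constant is absolute. If $\theta>\tau r/4$, then $k_\theta\le k^\star$.
\end{thm}

Suppressing the problem data inside the logarithm, as \cite{glyu} does, gives $\Oc(n^3k^\star+n^{2.5}\log^2(1/\varepsilon))$. The case $k_\theta=1$ gives the local bound $\Oc(n^{2.5}\log^2(1/\varepsilon))$ of \cite[Theorem C.1]{glyu}. The tolerance $\theta$ is left unspecified in \cite{glyu}. \textbf{Appendix \ref{app:variants}} treats larger tolerances and compares the statements in detail.

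\section{Two Consequences}\label{sec:more}

\subsection{Removing One Logarithm}

One factor $L$ in \textbf{Theorem \ref{thm:cost}} comes from the growth of $\omega_k$. This growth stops if the correction moves only the large coordinates.

\begin{thm}\label{thm:log}
Modify \textbf{Algorithm \ref{alg}} as follows. Whenever $z$ is set, including at the start, let $J$ index its $m$ largest coordinates. If $A_J$ is invertible, replace $R$ by the matrix that equals $A_J^{-1}$ on the rows in $J$ and is zero elsewhere. Under the hypotheses of \textbf{Theorem \ref{thm:cost}}, its conclusions then hold with the operation count
\[
\Oc\big(n^3k_\theta+n^{2.5}\log(2n\mu_1/\varepsilon)\big).
\]
\end{thm}

\subsection{Delayed Scaling}

Given $x,z\in\Fc_p^0$ and $\nu>0$, the delayed scaling vector of \cite{glyu} has $w_j=z_j$ if $x_j\ge\nu$ and $w_j=x_j$ otherwise. Their thresholded distance $\|z-x\|_{x,\nu}$ can be written as
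\[
t:=\big(\|w-x\|_x^2+\|w-z\|^2\big)^{1/2}.
\]

\begin{thm}[{\cite[Theorem 3.4]{glyu}}]\label{thm:delay}
Let $M_Z\succeq\lambda I\succ0$ be factorized, let $\mu,\varepsilon>0$, and suppose that
\[
t\le\min\Big\{\frac{\sqrt\lambda}{2\|A\|},\frac14\Big\}\qquad\text{and}\qquad 6t\,\delta(x,\mu)\le\varepsilon.
\]
Put $g=c/\mu-X^{-1}e$, and run PCG on $M_Wu=AW^2g$ from $u=0$. After $\Oc(n^2\log(2+\|Xg\|/\varepsilon))$ operations, the direction $\Delta\hat x=-W^2(g-A^\top u)$ satisfies $\|\Delta\hat x-\Delta x\|_x\le\varepsilon$.
\end{thm}

This result does not need \textbf{A2}. The proof in \cite{glyu} quotes the shifted scaling lemma of \cite{gc}. We obtain the required estimate from one orthogonality relation.

\section{Conclusions}

On a non-degenerate LP, all feasible points with a small gap have nearly the same normal matrix, whichever method produced them. This fact and one identity for the corrected step prove the main theorem of \cite{glyu} without the central path.

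\appendix
\section*{Appendix}

\paragraph{Structure of the Appendix.}
\textbf{Appendix \ref{app:stable}} proves stability and \textbf{Appendix \ref{app:cost}} proves the complexity bound. Together they are the whole proof of the main theorem. \textbf{Appendix \ref{app:more}} proves the two consequences.

\section{Proof of Results in Section \ref{sec:stable}}\label{app:stable}

\subsection{Proof of Lemma \ref{lem:gap}}

Since $A(x-x^\star)=0$, $x^\star_\Nc=0$, $s^\star_\Bc=0$ and $x\ge0$,
\[
\gap(x)=\ip{s^\star_\Nc}{x_\Nc}\ge\frac n\gamma\|x_\Nc\|
\qquad\text{and}\qquad
x_\Bc-x^\star_\Bc=-A_\Bc^{-1}A_\Nc x_\Nc.
\]
Hence $\|x-x^\star\|\le\chi\|x_\Nc\|\le\gamma\chi\gap(x)/n$. The second claim follows from \eqref{eq:gap}. \qed

\subsection{Proof of Lemma \ref{lem:tri}}

We have $\|(X-U)A^\top v\|\le\|x-u\|\|A\|\|v\|\le\beta\sqrt\lambda\|v\|\le\beta\|UA^\top v\|$, and the triangle inequality gives the first claim. Applying it to $x$ and to $z$ with $u=x^\star$ places $\|XA^\top v\|/\|ZA^\top v\|$ between $\frac{1-\beta}{1+\beta}$ and $\frac{1+\beta}{1-\beta}$, which gives \eqref{eq:ball}. \qed

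\subsection{Proof of Theorem \ref{thm:stable}}

By \textbf{Lemma \ref{lem:gap}}, every $x_j$ with $j\ge k$ lies within $2\gamma\chi\mu_k$ of $x^\star$. This proves the first claim. If $\mu_k\le r/(8\gamma\chi)$, that radius is at most $r/4$, so \eqref{eq:ball} applies with $\beta=\frac14$. The last claim follows from the definition of $k^\star$ and from $\mu_k\le\mu_1\exp(-\tau(k-1))$. \qed

\section{Proof of Results in Section \ref{sec:cost}}\label{app:cost}

\subsection{Proof of Lemma \ref{lem:step}}

Since $p-q\in\ker(AX)$, we have $Ax^+=b$ and $(I-P_{AX})p=(I-P_{AX})q$. By Pythagoras,
\[
\|p\|^2\le\delta(x,\mu)^2+\|q\|^2\le0.2525.
\]
Thus $\|p\|<0.51$ and $x^+>0$. Moreover $\frac1\mu X^+(c-A^\top y)=(e-p+q)\circ(e+p)$. Subtracting $(1-\tau)e$ gives
\[
(1-\tau)\,p(x^+,y,(1-\tau)\mu)=\tau e-p\circ p+q\circ(e+p).
\]
The right side has norm at most $0.1+0.2525+0.05\cdot1.51=0.428$, while $(1-\tau)/2\ge0.45$. \qed

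\subsection{Proof of Theorem \ref{thm:cost}}\label{app:thmcost}

\paragraph{Outer iterations.}
The exact solution of \eqref{eq:normal} gives $q_k=0$. So PCG stops within $m$ steps, and every iteration costs $\Oc(n^3)$, including any factorization. Since $AX_kq_k=AX_kp_k$, \textbf{Lemma \ref{lem:step}} and induction give
\begin{equation}\label{eq:warm}
x_k\in\Fc_p^0,\qquad \delta(x_k,\mu_k)\le\|p(x_k,y_{k-1},\mu_k)\|\le\tfrac12\qquad(k\ge2).
\end{equation}
The algorithm stops after at most $\lceil10\sqrt n\log(2n\mu_1/\varepsilon)\rceil=\Oc(\sqrt nL)$ iterations. By \eqref{eq:gap}, its output has gap at most $\varepsilon$.

\paragraph{Preconditioner.}
For $k\ge k_\theta$, \textbf{Lemma \ref{lem:gap}} gives $\|x_k-x^\star\|<\theta/2$. Any two such iterates are less than $\theta$ apart. Hence at most one of them triggers a factorization, and none does if $k_\theta=1$. When PCG is called we have $\|z-x_k\|<\theta$, so $\|z-x^\star\|<3\theta/2\le r/2$. By \eqref{eq:ball}, $\kappa(x_k,z)\le81$.

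\paragraph{Inner iterations.}
For $k=1$ one PCG step suffices, so let $k\ge\max\{k_\theta,2\}$. For the $i$th PCG iterate put
\[
h_i:=(I-P_{AX_k})\,p(x_k,y^{(i)},\mu_k)=X_kA^\top(\bar y-y^{(i)})/\mu_k.
\]
Then $\|h_0\|\le\frac12$ by \eqref{eq:warm}, and so $\|h_i\|\le\exp(-i/9)$ by \eqref{eq:cg}. The vector tested by the algorithm equals $X_k^{-1}RAX_kh_i$. The number of PCG steps is therefore at most
\begin{equation}\label{eq:inner}
1+9\log(20\omega_k).
\end{equation}
To bound $\omega_k$, let $s_1,s_k$ be the slacks in \eqref{eq:products} for $(x_1,\mu_1)$ and $(x_k,\mu_k)$. The vector $x_k-x_1\in\ker A$ is orthogonal to $s_k-s_1\in\operatorname{range}A^\top$, so
\begin{equation}\label{eq:ratio}
\sum_j\Big(\frac{\mu_1}2\frac{x_{k,j}}{x_{1,j}}+\frac{\mu_k}2\frac{x_{1,j}}{x_{k,j}}\Big)
\le\ip{x_k}{s_1}+\ip{x_1}{s_k}
=\ip{x_1}{s_1}+\ip{x_k}{s_k}\le3n\mu_1.
\end{equation}
Hence $\omega_k\le\|X_k^{-1}X_1\|\,\omega_1\,\|X_1^{-1}X_k\|\le36n^2\omega_1\mu_1/\mu_k$. Before termination $\mu_k>\varepsilon/(2n)$, so \eqref{eq:inner} is $\Oc(L)$.

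\paragraph{Total.}
The iterations before $k_\theta$ and the possible last factorization cost $\Oc(n^3(k_\theta-1))$. The remaining work is $\Oc(n^2L)$ in each of $\Oc(\sqrt nL)$ iterations. Finally, $\theta>\tau r/4$ implies $\mu_{k^\star}<\theta/(4\gamma\chi)$, so $k_\theta\le k^\star$. \qed

\subsection{Variants of the Statement}\label{app:variants}

\begin{rem}[Other factorization rules]
The argument in \cite{glyu} fixes the preconditioner at $M_{X_{k^\star}}$ from iteration $k^\star$ on. Under that rule, \textbf{Theorem \ref{thm:stable}} replaces the paragraph on the preconditioner, and the count is $\Oc(n^3k^\star+n^{2.5}L^2)$. For \textbf{Algorithm \ref{alg}} with $\theta>r/3$, replace $81$ by the supremum of $\kappa(x_k,z)$ along the run without a stopping test. This supremum does not depend on $\varepsilon$. It is finite because $z$ changes finitely often and $M_{X_k}\to M_{X^\star}\succ0$. The bound then holds with a constant that depends on the instance and on $\theta$.
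\end{rem}

\begin{rem}[The local bound]
Theorem C.1 of \cite{glyu} assumes $\mu_1<\sqrt{\lambda^\star}/(40\sqrt n\,\gamma\chi)$, without the factor $\|A\|$ that appears in the definition of $k^\star$. With that factor restored, the hypothesis implies $\mu_1<r/(12\gamma\chi)$, so $k_\theta=1$ for $\theta=r/3$. The hypothesis as printed implies the same if $\|A\|\le3\sqrt n$. Otherwise every iteration costs $\Oc(n^3)=\Oc(\|A\|^2n^2)$. So the printed version also holds, with a constant that depends only on $\|A\|$.
\end{rem}

\begin{rem}[Cold starts]
\textbf{Lemma \ref{lem:step}} holds for any $y$, so PCG may also start from $0$. By \eqref{eq:ratio}, we then have $\|h_0\|\le6n\|X_1c\|/\mu_k+\sqrt n$. The theorem remains true with $\omega_1\mu_1$ replaced by $\omega_1\mu_1+\|X_1c\|$ in $L$.
\end{rem}

\section{Proof of Results in Section \ref{sec:more}}\label{app:more}

\subsection{Proof of Theorem \ref{thm:log}}

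Updating $R$ costs $\Oc(n^3)$, like a factorization. The proof in \textbf{Appendix \ref{app:thmcost}} up to \eqref{eq:inner} allows $R$ to change between iterations. It therefore suffices to show that $\omega_k\le3$ for $k\ge k_\theta$.

The square matrix $G:=A_\Bc X^\star_\Bc$ satisfies $GG^\top=M_{X^\star}$, so each of its columns has norm at least $\sqrt{\lambda^\star}$. Hence $x_j^\star\ge r$ for $j\in\Bc$. Both $z$ and $x_k$ are at distance less than $r/2$ from $x^\star$. It follows that $J=\Bc$ and that $x_{k,j}\ge x_j^\star/2$ for $j\in\Bc$. \textbf{Lemma \ref{lem:tri}} gives $\|X_kA^\top v\|\le\frac32\|G^\top v\|$ for all $v$, that is, $\|G^{-1}AX_k\|\le\frac32$. Therefore
\[
\omega_k=\|X_{k,\Bc}^{-1}X^\star_\Bc\,G^{-1}AX_k\|\le2\cdot\tfrac32=3,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:delay}}

Let $\bar u$ be the exact solution, and put $\Delta\tilde x=-W^2(g-A^\top\bar u)$, $d=\Delta\tilde x-\Delta x$ and $D=WX^{-1}$. Then $Ad=0$. Both $W^{-2}\Delta\tilde x+g$ and $X^{-2}\Delta x+g$ lie in the range of $A^\top$, so $\ip{d}{W^{-2}\Delta\tilde x}=\ip{d}{X^{-2}\Delta x}$. Subtracting $\ip{d}{W^{-2}\Delta x}$ gives
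\[
\|W^{-1}d\|^2=\ip{W^{-1}d}{(D-D^{-1})X^{-1}\Delta x}.
\]
Since $\|D-I\|\le t\le\frac14$, we have $\|D\|\le\frac54$ and $\|D-D^{-1}\|=\|(D-I)(I+D^{-1})\|\le\frac73t$. The Cauchy--Schwarz inequality and $\|\Delta x\|_x=\delta(x,\mu)$ now give
\[
\|d\|_x\le\tfrac54\|W^{-1}d\|\le\tfrac{35}{12}\,t\,\delta(x,\mu)\le\varepsilon/2.
\]
Next, $\|w-z\|\le t$, so \textbf{Lemma \ref{lem:tri}} with $\beta=\frac12$ gives $\kappa(w,z)\le9$. The vector $WA^\top\bar u$ is an orthogonal projection of $Wg$, so its norm is at most $\frac54\|Xg\|$. By \eqref{eq:cg}, after $i$ steps
\[
\|\Delta\hat x-\Delta\tilde x\|_x=\|DWA^\top(u-\bar u)\|\le4\exp(-i/3)\,\|Xg\|.
\]
This is at most $\varepsilon/2$ after $\Oc(\log(2+\|Xg\|/\varepsilon))$ steps, each of cost $\Oc(n^2)$. Adding the two errors proves the theorem. \qed

\end{document}
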